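\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}

\title{\bf sBISG: Recovering Race and Ethnicity Probabilities from Overlapping Name Lists without Census Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Improved Surname Geocoding (BISG) needs a name-by-group frequency table and the geographic prevalence of each group. List-powered BISG replaces the table with name lists. When prevalence data are also missing, it requires that nobody bear a name on another group's list. We prove that lists with arbitrary overlap can replace both inputs. Suppose that the chance of a name entering a group's list is an unknown nondecreasing function of its frequency in that group. Then an unlabeled file of names and locations identifies the table, the prevalence, and the individual probabilities, even if every name and every area is shared by all groups. With three or more groups, identification also holds under an arbitrary name-specific bias in the log-odds of all lists. If lists reward distinctiveness as well as commonness, we derive the sharp identified set and show that all disparities are identified up to one common positive factor. We then determine the minimax error. With $D$ names and on the order of $\lambda$ bearers per name, it is $D^{-1/2}+\lambda^{-1/2}$ up to logarithmic factors. For lists compiled from a sample of group members, it is $D^{-1/3+o(1)}$ even when $\lambda$ stays fixed.
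\end{abstract}

\section{Introduction}

Studies of racial, ethnic, and religious inequality often rely on records that omit group membership. The usual remedy is Bayesian Improved Surname Geocoding (BISG), which converts a name and an address into group probabilities \citep{elliott2009}. These probabilities can then be used to estimate disparities \citep{mccartan2025}. BISG draws on two statistical products: a table of name frequencies by group and the group composition of each area. For most groups in most countries, neither exists.

\citet{chasalow2026} remove the first requirement. Their list-powered BISG ($\ell$BISG) works with short lists of typical names, which a large language model (LLM) can supply. They remove the second only under \emph{list exclusivity}, meaning that no member of one group has a name on another group's list, or when the cross-list rates are specified in a sensitivity analysis. Actual lists overlap heavily. In their data, $26.9\%$ of Florida registrants and $57.1\%$ of Lebanese registrants have a surname on more than one LLM list. For strongly overlapping groups, they advise collecting geographic data or merging the groups. They leave open how to recover prevalence under overlap and how to weigh common names against distinctive ones.

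We show that overlapping lists can identify everything that BISG needs. The information lies in which names were selected. Consider English and Irish residents of two areas, and plot each surname by its number of bearers in each area. Giving a surname more English bearers moves it in a fixed direction, determined by where the English live. If the Irish list contains the surnames that are common among the Irish, this movement has no effect on whether the surname is listed. The boundary of the \emph{Irish} list therefore runs parallel to the geographic distribution of the \emph{English}, and conversely. The argument works even when no surname belongs to just one group.

We first turn this observation into identification results (Section~\ref{sec-id}). They cover lists of common names, lists subject to an arbitrary shared bias, and lists that favor distinctive names. The name table remains identified even when hidden subgroups violate the BISG assumption. We then propose selection-based BISG (sBISG), which locates the list boundaries by a balancing condition (Section~\ref{sec-alg}), and prove that it is minimax optimal up to logarithmic factors (Section~\ref{sec-many}). Finally, we find the minimax exponent for lists compiled from samples of group members when each name has only a few bearers (Section~\ref{sec-few}).

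Our assumptions concern how lists are made. They neither imply nor follow from exclusivity. The contribution is theoretical, and we have not tested these assumptions on LLM output.

\subsection*{Related literature}

Other refinements of BISG improve its calibration or its treatment of rare names, but retain a frequency table \citep{greengard2025,dasanaike2026}. Without either census input, the problem is that of decomposing a two-way table into $k$ latent classes. The identified set then generally has dimension $k(k-1)$ \citep{henry2014}; \citet{chen2026} study related partial identification problems for LLM labels. Point identification is known under anchor words \citep{arora2012}, of which list exclusivity is a version, under irreducibility \citep{katz2019}, and under sufficient scattering \citep{huang2016}. Each of these needs some latent probabilities to vanish or approach zero. A third conditionally independent measurement also suffices \citep{allman2009}. Theorem~\ref{thm-id} needs neither zeros nor a third measurement of each person. Keyword-assisted topic models use lists to shape the prior \citep{eshima2024}, whereas we model the selection of the listed words.

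The principle that measurements depending on few latent factors can fix a rotation is classical \citep{anderson1956} and has been developed in representation learning \citep{lachapelle2023}. We apply it with names as the units and list membership as the measurement. Our proofs also borrow the identification argument for single-index models \citep{ichimura1993} and the conditioning argument of \citet{rasch1960}. The sBISG criterion is a binned relative of the score of \citet{balabdaoui2019}.

Those single-index results take the regressors to be observed exactly. Ours are observed through Poisson counts. With measurement error, \citet{carroll1992} recover an index under a linearity condition on the design, while fully nonparametric regression can have logarithmic rates \citep{fan1993}. Our rates require neither linearity nor smoothness of the design. Their proofs use polynomial approximation and moment matching in the spirit of \citet{wu2016}.

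\section{Methods}

There are $k\ge2$ groups, $m\ge k$ areas, and $D$ names. We write $R$, $G$, and $S$ for a person's group, area, and name. For each name $s$, we observe its number of bearers $N_{sg}$ in each area $g$, possibly zero, and indicators $L_{sr}$ of whether it is on the list for each group $r$. We observe nobody's group and have no census information.

Let $\phi_{sr}\ge0$ be the unknown frequency of people with name $s$ and group $r$. Let $Q$ be the unknown $m\times k$ matrix with entries $Q_{gr}=\Pr(G=g\mid R=r)$ and columns $Q_r$. Under the BISG assumption that name and area are independent given group, name $s$ has the \emph{geographic profile} $v_s=Q\phi_s$. We write $x_+$ for the sum of the entries of a vector $x$, and drop the index $s$ for a generic name.

\begin{assumption}[Sampling and BISG]\label{a-model}
The triples $(\phi_s,L_s,N_s)$ are independent and identically distributed, with $\phi_+>0$ and $\E\phi_+<\infty$. Given $(\phi,L)$, the counts $N_g$ are independent Poisson variables with means $\lambda(Q\phi)_g$, where $\lambda>0$ is a known scale. The matrix $Q$ has full column rank.
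\end{assumption}

The distribution of $\phi$ is unknown, and its coordinates may be dependent. Our targets are the name table, the joint distribution of area and group, and the individual probabilities:
\begin{gather*}
\Pr(R=r\mid S=s)=\frac{\phi_{sr}}{\phi_{s+}},\qquad
\Theta_{gr}:=\Pr(G=g,R=r)=\frac{Q_{gr}\,\E\phi_r}{\E\phi_+},\\
\Pr(R=r\mid S=s,G=g)=\frac{Q_{gr}\phi_{sr}}{v_{sg}}.
\end{gather*}
A quantity is \emph{identified} if it is the same in all structures that satisfy the stated assumptions and generate the same law of $(N,L)$. For name-level quantities, this means that they are the same function of the profile $v_s$.

Disparities fit into the same framework. Suppose a discrete outcome $Y$ is independent of name given group and area, as in \citet{mccartan2025}. We then let $g$ range over area--outcome pairs. A disparity $\E[Y\mid R=r]-\E[Y\mid R=r']$ becomes a known linear function of $Q_r-Q_{r'}$.

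\subsection{The ambiguity created by overlap}

Suppose that all entries of $Q$ are positive and that the shares $\phi_r/\phi_+$ are bounded away from zero. Take any matrix $H$ near the identity whose columns sum to one. Then $(QH^{-1},H\phi)$ is a valid structure with the same profiles as $(Q,\phi)$. Hence $k(k-1)$ parameters are undetermined. The share of each area's residents on each list is the same in all these structures, so those shares cannot resolve the ambiguity.

\subsection{Identification from the selection of names}\label{sec-id}

To see a list's boundary, we need names on both sides of it. We call an open ball in $\RR^k$ \emph{populated} if each of its subsets of positive volume has positive probability under the law of $\phi$. The balls in the following assumptions may be arbitrarily small and may differ across lists.

\subsubsection{Lists of common names}

\begin{assumption}[Own-group selection]\label{a-own}
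For every $r$,
\[
\Pr(L_r=1\mid\phi)=F_r(\phi_r),
\]
where $F_r$ is an unknown nondecreasing function and $F_r(\phi_r)$ is nonconstant on some populated ball.
\end{assumption}

One example is a list of all names whose frequency in the group exceeds an undisclosed threshold. Another is a list compiled from a separate random sample of group members, since such a source carries no further information about other groups. The assumption is also a natural model for an LLM asked for a group's common surnames, which is the request made in the U.S.\ prompts of \citet{chasalow2026}. It permits random omissions and false inclusions at unknown rates.

An LLM may also favor names that are famous, easy to spell, or frequent in the population as a whole. These traits can be related to group frequencies. The next assumption allows any such relationship, provided that the bias is shared by the lists.

\begin{assumption}[Shared name bias]\label{a-bias}
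Each name has an unobserved real number $\xi$, whose joint law with $\phi$ is unrestricted. Given $(\phi,\xi)$, the indicators $L_1,\dots,L_k$ are independent and
\[
\operatorname{logit}\Pr(L_r=1\mid\phi,\xi)=\xi+f_r(\phi_r).
\]
Each unknown $f_r$ is nondecreasing and finite on $(0,\infty)$, and $f_r(\phi_r)$ fails to be affine on some populated ball.
\end{assumption}

\begin{theorem}[Identification with arbitrary overlap]\label{thm-id}
Let Assumption~\ref{a-model} hold with any $\lambda>0$. Then $Q$, $\Theta$, the name table, and the individual probabilities are identified
\begin{enumerate}
\item[(a)] under Assumption~\ref{a-own};
\item[(b)] under Assumption~\ref{a-bias}, provided that $k\ge3$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app-id} proves the results of this subsection. The proof of (b) uses only the events that a name is on exactly one list. That conclusion therefore survives the removal of names that appear on several lists.

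\subsubsection{Lists that also favor distinctive names}

\citet{chasalow2026} describe a name by its commonness $\Pr(S=s\mid R=r)$ and its distinctiveness $\Pr(R=r\mid S=s)$. These two quantities are equivalent to the pair $(\phi_r,\phi_+)$. We now let a list depend on both.

\begin{assumption}[Selection on commonness and distinctiveness]\label{a-two}
For every $r$,
\[
\Pr(L_r=1\mid\phi)=F_r(\phi_r,\phi_+),
\]
where the unknown $F_r$ is nondecreasing in its first argument. On some populated ball, this probability is not almost everywhere a function of $\phi_+$ alone.
\end{assumption}

\begin{theorem}[Sharp identified set]\label{thm-set}
Let $(Q,\phi)$ satisfy Assumptions~\ref{a-model} and~\ref{a-two}, and let $\underline p_r$ be the essential infimum of $\phi_r/\phi_+$. The observationally equivalent structures that satisfy these assumptions are exactly
\begin{equation}\label{eq-family}
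\phi^t_r=(1-t_+)\phi_r+t_r\phi_+,\qquad Q^t_r=\frac{Q_r-Qt}{1-t_+},
\end{equation}
where $t\in\RR^k$ ranges over the solutions of the linear inequalities
\begin{equation}\label{eq-poly}
t_+<1,\qquad Qt\le Q_r,\qquad t_r+(1-t_+)\underline p_r\ge0\qquad(r=1,\dots,k).
\end{equation}
In particular, all differences $Q_r-Q_{r'}$ are identified up to one common positive factor. If it is known that every $\underline p_r$ is zero, then all targets are identified.
\end{theorem}

Thus the sign of each disparity, the ranking of the groups, and the ratios of disparities are identified. Starting from any one compatible structure, sharp bounds on the common factor follow from two linear programs, which minimize and maximize $t_+$ subject to \eqref{eq-poly}. The condition $\underline p_r=0$ asks only for names that group $r$ almost never bears. When $k\ge3$, it can hold although no name is exclusive to any group.

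\subsubsection{Relaxing the BISG assumption}

The BISG assumption fails when a group pools subgroups with different names and settlement patterns, such as Mexican and Cuban Americans. The name table can still be recovered.

\begin{corollary}[Hidden subgroups]\label{cor-sub}
Suppose that each group is a union of unobserved subgroups, whose finite number is unknown, and that Assumption~\ref{a-model} holds for the subgroups. Let $\phi_r$ be the sum of the subgroup frequencies in group $r$. Suppose the conditions of Theorem~\ref{thm-id}(a) or (b) hold, with the conditioning and the populated balls referring to the vector of subgroup frequencies. Then $\Pr(R\mid S)$ and $\Pr(R)$ are identified.
\end{corollary}

\subsection{The selection-based BISG method}\label{sec-alg}

Under Assumption~\ref{a-own}, the frequency $\phi_r$ is a linear index of the profile. Among names with the same value of this index, listed and unlisted names have the same mean profile. Algorithm~\ref{alg} searches for an index with this balancing property for each list. It then regresses the profiles on the $k$ indices. The unknown scale and sign of each index cancel because the columns of $Q$ sum to one.

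\begin{algorithm}[t]
\caption{sBISG}\label{alg}
\begin{algorithmic}[1]
\Require Counts $N_s$, list indicators $L_s$, a scale $\lambda$ such that $\phi_+\le1$, and the bin width $h=8\lambda^{-1/2}+(\log D/D)^{1/2}$.
\State Set $\hat v_{sg}=\min(N_{sg}/\lambda,1)$, $\bar v=D^{-1}\sum_s\hat v_s$, and $\hat\Sigma=D^{-1}\sum_s\hat v_s\hat v_s^\top$. Let $\hat V$ be the span of the $k$ leading eigenvectors of $\hat\Sigma$.
\State Take a fixed $h$-net of the unit sphere in $\RR^m$ of smallest size. Let $\mathcal A$ consist of its points within distance $h$ of $\hat V$.
\State For each $a\in\mathcal A$, put name $s$ in bin $B_s=\lfloor a^\top\hat v_s/h\rfloor$. With $\bar L_{r,j}$ the share of names in bin $j$ that are on list $r$, compute the imbalance
\[
\hat\psi_r(a)=\frac1D\sum_s(L_{sr}-\bar L_{r,B_s})\,\hat v_s .
\]
\State For each $r$, let $\hat a_r$ minimize $\|\hat\psi_r(a)\|$ over $\mathcal A$. Set $\hat A=(\hat a_1,\dots,\hat a_k)$.
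\State Rescale each column of $\hat\Sigma\hat A(\hat A^\top\hat\Sigma\hat A)^{-1}$ to sum to one, and call the result $\hat Q$. Set $\hat\Theta_{gr}=\hat Q_{gr}(\hat Q^\dagger\bar v)_r/\bar v_+$, truncated to $[0,1]$.
\State Set $\hat\phi_s=\hat Q^\dagger\hat v_s$ and $\widehat\Pr(R=r\mid s,g)\propto\max(\hat Q_{gr}\hat\phi_{sr},0)$.
\end{algorithmic}
\end{algorithm}

Here $\dagger$ denotes the pseudoinverse and $\|\cdot\|$ the Euclidean norm. If a step is undefined, the algorithm returns arbitrary probabilities. The size of the net grows exponentially with $m$, so fine areas should first be merged into a few regions that preserve the rank of $Q$.

\subsection{Discussion}

These results bear on how lists should be requested. The exclusivity approach calls for names that are as distinctive as possible. When exclusivity is out of reach, Theorem~\ref{thm-set} shows that selection on distinctiveness can leave $k$ parameters undetermined. Selection on commonness alone leaves none. For recovering prevalence, it is therefore useful to ask for each group's most common names, including those it shares with others.

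Own-group selection also has observable implications. The function $v\mapsto\Pr(L_r=1\mid v)$ is identified under Assumption~\ref{a-model} alone (Appendix~\ref{app-id}), and Assumption~\ref{a-own} requires it to depend on a single linear index.

\section{Results}

We now ask how accurately the targets can be estimated. We hold $k$ and $m$ fixed and consider names of comparable overall frequency. The size of the file is then of order $\lambda D$.

\subsection{Names with many bearers}\label{sec-many}

\paragraph{Setup.}
For $\kappa>0$, let $\mathcal P$ be the class of structures that satisfy Assumptions~\ref{a-model} and~\ref{a-own} together with the following conditions.
\begin{enumerate}
\item[(i)] The smallest singular value of $Q$ is at least $\kappa$.
\item[(ii)] We have $\phi_+\le1$, and $\phi$ has a density $\nu\le1/\kappa$.
\item[(iii)] For each $r$, there is a point $\phi^{(r)}$ such that $\nu\ge\kappa$ on the ball of radius $5\kappa$ around it, and $F_r(\phi^{(r)}_r+\kappa)-F_r(\phi^{(r)}_r-\kappa)\ge\kappa^2$.
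\end{enumerate}
Neither $\nu$ nor $F_r$ needs to be continuous. The minimax risk of a class is
\[
\mathcal R(\mathcal P)=\inf_{\hat\Theta}\sup_{\mathcal P}\E\|\hat\Theta-\Theta\|.
\]

\paragraph{Results.}
Algorithm~\ref{alg} attains this risk up to logarithmic factors and tolerates violations of the selection model.

\begin{theorem}\label{thm-many}
Let $D\ge3$ and $\lambda>0$. There are constants $c,C>0$, depending only on $(k,m,\kappa)$, such that the following hold.
\begin{enumerate}
\item[(a)] Uniformly over $\mathcal P$, Algorithm~\ref{alg} satisfies
\[
\E\|\hat\Theta-\Theta\|+\E\,\frac1D\sum_{s,g,r}v_{sg}\bigl|\widehat\Pr(r\mid s,g)-\Pr(r\mid s,g)\bigr|
\le C\Bigl(\sqrt{\frac{\log D}{D}}+\frac1{\sqrt\lambda}\Bigr).
\]
If the equality in Assumption~\ref{a-own} is weakened to $\E|\Pr(L_r=1\mid\phi)-F_r(\phi_r)|\le\eta$, the same bound holds with $C\eta$ added.
\item[(b)] For all sufficiently small $\kappa$,
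\[
\mathcal R(\mathcal P)\ge c\Bigl(\frac1{\sqrt D}+\frac1{\log D+\sqrt{\lambda\log D}}\Bigr).
\]
\end{enumerate}
\end{theorem}

The second term on the left of (a) compares sBISG with the BISG probabilities that the true table and the true prevalence would give, weighting each cell by its population. Group shares are bounded away from zero on $\mathcal P$, so the same rate applies to $Q$ and to disparities. The proofs are in Appendices~\ref{app-many} and~\ref{app-lower}.

\subsection{Names with few bearers}\label{sec-few}

\paragraph{Setup.}
When $\lambda$ is fixed, no individual profile can be estimated consistently. Theorem~\ref{thm-many}(b) shows that the worst-case error over $\mathcal P$ is then at least of order $1/\log D$. Lists made from a finite source allow a much smaller error.

Suppose that the list maker sees name $s$ a Poisson number of times, with mean $\mu\phi_{sr}$, in a separate sample of group $r$. A name seen $i$ times is listed with probability $\rho_r(i)$. Then
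\begin{equation}\label{eq-source}
F_r(x)=e^{-\mu x}\sum_{i\ge0}\rho_r(i)\frac{(\mu x)^i}{i!}.
\end{equation}
The researcher knows neither the source counts nor the rule $\rho_r$. Only an upper bound on $\mu$ is needed, because a smaller source can be obtained by thinning a larger one. Let $\mathcal P_\mu$ be the subclass of $\mathcal P$ in which every $F_r$ has the form \eqref{eq-source} with a nondecreasing $\rho_r$.

\paragraph{Results.}
The error is now polynomial in the number of names, and its exponent is the same for all $k$, $m$, $\lambda$, and $\mu$.

\begin{theorem}\label{thm-few}
Fix $k$, $m$, $\lambda>0$, $\mu>0$, and a sufficiently small $\kappa$. As $D\to\infty$,
\[
\mathcal R(\mathcal P_\mu)=D^{-1/3+O(1/\log\log D)}.
\]
The rate is attained by fitting the law of $(N,L)$ by minimum Hellinger distance.
\end{theorem}

The exponent has a simple explanation. A tilt of a list boundary by an angle $\eps$ can be imitated by an oscillation of size $\eps$ in the listing rule. By \eqref{eq-source}, an oscillation of polynomial degree $J$ can have size at most about $1/J!$. The Poisson noise in the file damps it by a further factor of about $1/\sqrt{J!}$. The tilt therefore leaves a signal of size $\eps^{3/2}$, which must exceed the sampling error $D^{-1/2}$. Appendices~\ref{app-few} and~\ref{app-lower} give the proof. We do not claim that this estimator is efficiently computable.

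\section{Conclusion}

Groups that share names can be separated without a census, provided that we know something about how their name lists were selected. Under own-group selection, the lists and an unlabeled file determine both inputs of BISG. Under selection on commonness and distinctiveness, they determine all disparities up to a common scale. The recovered prevalence can also be passed to $\ell$BISG, whose embedding clusters pool information across rare names.

Several questions remain. We have obtained rates only under own-group selection, with a fixed number of areas and names of comparable frequency. Rates under Assumptions~\ref{a-bias} and~\ref{a-two}, and under heavy-tailed name frequencies, are open. Voter files with self-reported race could show which selection model best describes LLM lists and which prompts make it most accurate.

\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
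\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of the identification results}\label{app-id}

For $z\in[0,1]^m$ and $l\in\{0,1\}^k$,
\[
\E\Bigl[\one\{L=l\}\prod_gz_g^{N_g}\Bigr]=\E\bigl[\one\{L=l\}\,e^{-\lambda(\one-z)^\top v}\bigr].
\]
A finite measure on the nonnegative orthant is determined by its Laplace transform on an open set. Hence the law of $(v,L)$ is identified. So is the linear span $V$ of the support of $v$, which equals the column space of $Q$ because a populated ball exists.

Write $\phi_r=a_r(v)$, where $a_1,\dots,a_k$ are linearly independent linear forms on $V$. Mark the corresponding objects of an observationally equivalent structure with tildes. Since the columns of $Q$ and $\tilde Q$ sum to one,
\begin{equation}\label{eq-sum}
\sum_ra_r(v)=v_+=\sum_r\tilde a_r(v)\qquad(v\in V).
\end{equation}

Fix $r$, and let $\mathcal O\subset V$ be the image under $Q$ of the populated ball for list $r$. It is open in $V$ and convex. Any two versions of a conditional probability given $v$ agree Lebesgue-almost everywhere on $\mathcal O$. All the forms $a_j$ and $\tilde a_j$ are nonzero and are nonnegative on $\mathcal O$, so they are positive there. Derivatives below are taken on $\mathcal O$ in the sense of distributions.

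\begin{proof}[\textbf{Proof of Theorem~\ref{thm-id}(a)}]
Let $\pi(v)=\Pr(L_r=1\mid v)$. Then $\pi=F_r\circ a_r=\tilde F_r\circ\tilde a_r$ almost everywhere on $\mathcal O$. Choose $w,\tilde w\in V$ with $a_r(w)=\tilde a_r(\tilde w)=1$. Since $\pi$ is constant along the kernels of $a_r$ and $\tilde a_r$,
\begin{equation}\label{eq-der}
a_r(u)\,\partial_w\pi=\partial_u\pi=\tilde a_r(u)\,\partial_{\tilde w}\pi\qquad(u\in V).
\end{equation}
Both $\partial_w\pi$ and $\partial_{\tilde w}\pi$ are nonnegative by monotonicity. The first is nonzero because $\pi$ is nonconstant. Taking $u=w$ gives $\partial_w\pi=c_r\partial_{\tilde w}\pi$ with $c_r=\tilde a_r(w)>0$. Substituting this into \eqref{eq-der} gives $\tilde a_r=c_ra_r$.

This holds for every $r$. By \eqref{eq-sum} and linear independence, every $c_r$ equals one. Thus the map $v\mapsto\phi$ is identified. Its inverse is $Q$, and together with the law of $v$ it determines all the targets.
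\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-id}(b)}]
Let $e_j$ be the $j$th standard basis vector. On $\mathcal O$,
\[
\Pr(L=e_j\mid v)=e^{f_j(\phi_j)}\,\E\Bigl[e^\xi\prod_i\bigl(1+e^{\xi+f_i(\phi_i)}\bigr)^{-1}\Bigm|v\Bigr].
\]
The expectation is positive and does not depend on $j$. Taking the logarithm of a ratio shows that, for $j\ne r$,
\[
f_r\circ a_r-f_j\circ a_j=\tilde f_r\circ\tilde a_r-\tilde f_j\circ\tilde a_j
\]
almost everywhere on $\mathcal O$. All four terms are locally bounded by monotonicity.

Take any $u$ with $\tilde a_r(u)=\tilde a_j(u)=0$, and take $w$ with $a_r(w)=1$ and $a_j(w)=0$. Applying $\partial_w\partial_u$ gives $a_r(u)\,(f_r''\circ a_r)=0$. Because $f_r\circ a_r$ is not affine on $\mathcal O$, we get $a_r(u)=0$. Hence $a_r\in\operatorname{span}(\tilde a_r,\tilde a_j)$ for every $j\ne r$. Since $k\ge3$, there are two such $j$, and the two planes meet in $\operatorname{span}(\tilde a_r)$. So $\tilde a_r$ is a multiple of $a_r$, and we finish as in (a).
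\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor-sub}}]
Now $V$ is spanned by the geographic distributions of the subgroups, and $a_r$ is the sum of the coordinate forms of the subgroups in group $r$. These forms are linearly independent and satisfy \eqref{eq-sum}. The two proofs above did not use $\dim V=k$ in deriving $\tilde a_r=a_r$. Hence $a_r(v)/v_+$ and $\E a_r(v)/\E v_+$ are identified.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-set}}]
Let $V_0=\{u\in V:u_+=0\}$. Since $k\ge2$, neither $a_r$ nor $\tilde a_r$ vanishes on $V_0$. Equation~\eqref{eq-der} now holds with $u,w,\tilde w\in V_0$. If $\partial_w\pi$ were zero, then $\pi$ would be a function of $v_+$ alone on the convex set $\mathcal O$, contrary to Assumption~\ref{a-two}. The earlier argument therefore gives $\tilde a_r=c_ra_r$ on $V_0$ with $c_r>0$. Thus $\tilde a_r(v)=c_ra_r(v)+t_rv_+$ on $V$ for some $t_r$. By \eqref{eq-sum}, $c_r=1-t_+$ for every $r$.

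Consequently $\tilde\phi=H\phi$ and $\tilde Q=QH^{-1}$, where
\[
H=(1-t_+)I+t\one^\top,\qquad H^{-1}=\frac{I-t\one^\top}{1-t_+}.
\]
This is \eqref{eq-family}. The inequalities \eqref{eq-poly} say exactly that $c_r>0$, $\tilde Q\ge0$, and $\tilde\phi\ge0$ almost surely.

Conversely, let $t$ satisfy \eqref{eq-poly}. Then $Q^t$ has full rank, its columns are probability vectors, $\phi^t\ge0$, and $Q^t\phi^t=Q\phi$. The rules
\[
F_r^t(x,y)=F_r\bigl((x-t_ry)/(1-t_+),\,y\bigr)
\]
are nondecreasing in $x$ and reproduce the list probabilities. The last requirement of Assumption~\ref{a-two} holds on a small ball around the image of any point in the support of $\partial_w\pi$.

Finally, $Q_r^t-Q_{r'}^t=(Q_r-Q_{r'})/(1-t_+)$. The essential infimum of $\phi_r^t/\phi_+^t$ is $(1-t_+)\underline p_r+t_r$. If these infima vanish in both structures, then $t=0$.
\end{proof}

\section{Two lemmas for the upper bounds}

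From here on, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $(k,m,\kappa)$, and also on $(\lambda,\mu)$ in the proof of Theorem~\ref{thm-few}. Put $\Omega=\E\phi\phi^\top$ and $\Sigma=\E vv^\top=Q\Omega Q^\top$. On $\mathcal P$ we have $cI\preceq\Omega\preceq I$ and $\E\phi_r\ge c$. Moreover, $b^\top\phi$ has density at most $C$ for every unit vector $b$.

Fix $r$ and a unit vector $b\in\RR^k$. Let $\eps=(1-b_r^2)^{1/2}$ be the distance from $b$ to the line $\RR e_r$. Choose a unit vector $u\perp b$ with $e_r=b_rb+\eps u$, and put
\[
T=b^\top(\phi-\phi^{(r)}),\qquad Z=u^\top(\phi-\phi^{(r)}),\qquad\bar F(x)=F_r(\phi^{(r)}_r+x).
\]
We extend $\bar F$ to a nondecreasing function from $\RR$ to $[0,1]$. Then $F_r(\phi_r)=\bar F(b_rT+\eps Z)$. By condition (iii), $(T,Z)$ has density at least $c$ on $[-3\kappa,3\kappa]^2$.

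\begin{lemma}[Effect of a wrong index]\label{lem-angle}
Let $d(t)=\bar F(b_rt+2\kappa\eps)-\bar F(b_rt-2\kappa\eps)$. Then
\[
\int_{-2\kappa}^{2\kappa}d(t)\,dt\ge2\kappa^3\eps,
\]
and $\E|F_r(\phi_r)-\varphi(T)|\ge c\eps$ for every measurable function $\varphi$.
\end{lemma}

\begin{proof}
The value $d(t)$ is at least the $d\bar F$-measure of $\{x:|x-b_rt|<2\kappa\eps\}$. If $|x|\le\kappa$ and $|t-b_rx|<\kappa\eps$, then $|t|\le2\kappa$ and
\[
|x-b_rt|\le\eps^2|x|+|t-b_rx|<2\kappa\eps.
\]
The interval $[-\kappa,\kappa]$ has $d\bar F$-measure at least $\kappa^2$, so Fubini's theorem gives the first claim. For $z\in[2\kappa,3\kappa]$,
\[
|\bar F(b_rt+\eps z)-\varphi(t)|+|\bar F(b_rt-\eps z)-\varphi(t)|\ge d(t).
\]
Integrating over $t$ and $z$ and using the lower bound on the density gives the second.
\end{proof}

\begin{lemma}[From indices to prevalence]\label{lem-rec}
Let the columns $a_r\in\RR^m$ of $A$ satisfy
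\[
\|a_r\|\le C,\qquad\|Q^\top a_r\|\ge c,\qquad\operatorname{dist}(Q^\top a_r,\RR e_r)\le\delta.
\]
Suppose also that $\|\hat\Sigma-\Sigma\|+\|\bar v-\E v\|\le\delta$. For sufficiently small $\delta$, Step~5 of Algorithm~\ref{alg} applied to $(A,\hat\Sigma,\bar v)$ returns $\hat Q=Q+O(\delta)$ and $\hat\Theta=\Theta+O(\delta)$.
\end{lemma}

\begin{proof}
The matrix $\Gamma=Q^\top A$ equals $\operatorname{diag}(\beta)+O(\delta)$ with $c\le|\beta_r|\le C$. Hence $A^\top\Sigma A=\Gamma^\top\Omega\Gamma$ has a bounded inverse, and
\[
\hat\Sigma A(A^\top\hat\Sigma A)^{-1}=Q\Omega\Gamma(\Gamma^\top\Omega\Gamma)^{-1}+O(\delta)=Q(\Gamma^\top)^{-1}+O(\delta).
\]
Column $r$ is $Q_r/\beta_r+O(\delta)$ and sums to $1/\beta_r+O(\delta)$. This gives the claim for $\hat Q$. The claim for $\hat\Theta$ follows from $Q^\dagger\E v=\E\phi$ and $\E v_+=\E\phi_+\ge c$.
\end{proof}

\section{Proof of Theorem~\ref{thm-many}(a)}\label{app-many}

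We allow $\eta\ge0$. The losses are bounded, so we may assume that $h+\eta$ is smaller than a suitable constant. Truncation moves $N_g/\lambda$ closer to $v_g\in[0,1]$. Hence
\begin{equation}\label{eq-noise}
\E\bigl[\|\hat v-v\|^2\mid\phi\bigr]\le v_+/\lambda\le h^2/64 .
\end{equation}
For a unit vector $b$, a real $x$, and $\delta\ge h$, Markov's inequality conditional on $\phi$ and the bound on the density of $b^\top\phi$ give
\begin{equation}\label{eq-strip}
\Pr\bigl\{|b^\top\phi-x|\le C(\delta+\|\hat v-v\|)\bigr\}
\le\E\min\Bigl\{1,\frac{C\delta^2}{(b^\top\phi-x)^2}\Bigr\}\le C\delta .
\end{equation}

\paragraph{Step 1: Population imbalance.}
Fix a unit vector $a$ with $\|Q^\top a\|\ge\kappa/2$. Use the notation of Lemma~\ref{lem-angle} with $b=Q^\top a/\|Q^\top a\|$, and write $\eps=\eps_r(a)$. Let $B=\lfloor a^\top\hat v/h\rfloor$ and $\psi_r(a)=\E\Cov(L_r,\hat v\mid B)$. We claim that
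\begin{equation}\label{eq-psi}
c\eps-C(h+\eta)\le\|\psi_r(a)\|\le C(\eps+h+\eta).
\end{equation}
Since $L$ and $N$ are independent given $\phi$,
\begin{equation}\label{eq-psi2}
\psi_r(a)=\E\bigl[F_r(\phi_r)\,(\hat v-\E[\hat v\mid B])\bigr]+O(\eta).
\end{equation}

Let $t_j$ be the value of $T$ at which $a^\top v=(j+\frac12)h$. These points have spacing $h'=h/\|Q^\top a\|\in[ch,Ch]$, and
\[
|T-t_B|\le C(h+\|\hat v-v\|).
\]
Put $F^*=\bar F(b_rt_B+\eps Z)$. By \eqref{eq-strip} with the unit vector $e_r$, any fixed $x$ lies between $b_rT+\eps Z$ and $b_rt_B+\eps Z$ with probability at most $Ch$. Integrating against $d\bar F(x)$ gives
\[
\E|F_r(\phi_r)-F^*|\le Ch.
\]
The same argument with $\delta=h+\eps$ gives $\E|F_r(\phi_r)-\bar F(b_rt_B)|\le C(h+\eps)$. A function of $B$ contributes nothing to \eqref{eq-psi2}, so the upper bound in \eqref{eq-psi} follows.

For the lower bound, replace $F_r(\phi_r)$ by $F^*$ and $\hat v$ by $Q\phi$ in \eqref{eq-psi2}. This gives $\psi_r(a)=Q\,\E\Cov(F^*,\phi\mid B)+O(h+\eta)$, and hence
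\[
\|\psi_r(a)\|\ge\kappa\,\E\Cov(F^*,Z\mid B)-C(h+\eta).
\]
With subscripts $1$ and $2$ denoting independent copies,
\[
\E\Cov(F^*,Z\mid B)=\sum_j\frac{\E\bigl[(F^*_1-F^*_2)(Z_1-Z_2)\one\{B_1=B_2=j\}\bigr]}{2\,\Pr(B=j)}.
\]
Every integrand is nonnegative, because $F^*$ is nondecreasing in $Z$ within a bin. By \eqref{eq-strip}, $\Pr(B=j)\le Ch$.

Suppose $|t_j|\le2\kappa$. The event $\{|T-t_j|\le h'/4,\ Z\in[2\kappa,3\kappa]\}$ has probability at least $ch$. Given this event, $B=j$ with probability at least $3/4$, by \eqref{eq-noise}. The same holds with $-Z$ in place of $Z$. Keeping only pairs with $Z_1\ge2\kappa$ and $Z_2\le-2\kappa$, we obtain
\[
\E\Cov(F^*,Z\mid B)\ge ch'\sum_{j:|t_j|\le2\kappa}d(t_j)\ge c\int_{-2\kappa}^{2\kappa}d(t)\,dt-Ch.
\]
The last step holds because $d$ is bounded and has total variation at most $2$. Lemma~\ref{lem-angle} now proves \eqref{eq-psi}.

\paragraph{Step 2: Sampling error.}
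For a fixed unit vector $a$, the vector $D\hat\psi_r(a)$ is the sum of the centered cross-products within bins. A bin containing $D_j\ge1$ names contributes $(D_j-1)\Cov(L_r,\hat v\mid B=j)$ in conditional expectation. There are at most $C/h$ bins, so
\[
\|\E\hat\psi_r(a)-\psi_r(a)\|\le C/(hD)\le Ch.
\]
Adding a name to a bin of size $n$ changes its contribution by $n/(n+1)$ times the product of that name's deviations from the old bin means. Replacing one name therefore changes each coordinate of $\hat\psi_r(a)$ by at most $2/D$.

The net has at most $(3/h)^m\le CD^{m/2}$ points. By the bounded differences inequality and a union bound, with probability at least $1-1/D$,
\begin{equation}\label{eq-good}
\max_{r,a}\|\hat\psi_r(a)-\psi_r(a)\|+\|\hat\Sigma-\Sigma\|+\|\bar v-\E v\|\le Ch,
\end{equation}
where $a$ ranges over the whole net. For the last two terms, \eqref{eq-noise} bounds the bias.

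\paragraph{Step 3: Conclusion.}
Assume \eqref{eq-good}. The matrix $\Sigma$ has range $V$, and its $k$th eigenvalue is at least $c$. So the orthogonal projections on $\hat V$ and $V$ differ by $O(h)$. It follows that every $a\in\mathcal A$ has $\|Q^\top a\|\ge\kappa/2$. It also follows that some $a\in\mathcal A$ lies within $Ch$ of a unit vector $a^*\in V$ with $Q^\top a^*\in\RR e_r$. That point has $\eps_r(a)\le Ch$.

Comparing it with the minimizer through \eqref{eq-psi} and \eqref{eq-good} gives $\eps_r(\hat a_r)\le C(h+\eta)$. By Lemma~\ref{lem-rec}, both $\hat Q-Q$ and $\hat\Theta-\Theta$ are $O(h+\eta)$. Therefore
\[
\|\hat\phi_s-\phi_s\|\le C(h+\eta+\|\hat v_s-v_s\|).
\]
Nonnegative vectors $x,y$ satisfy $y_+\|x/x_+-y/y_+\|_1\le2\|x-y\|_1$, with any probability vector in place of $x/x_+$ if $x=0$. Apply this with $y_r=Q_{gr}\phi_{sr}$ and $x_r=\max(\hat Q_{gr}\hat\phi_{sr},0)$, sum over $g$, and average over $s$. Taking expectations and using \eqref{eq-noise} gives the stated bound. The failure of \eqref{eq-good} adds at most $C/D$. \qed

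\section{Proof of the upper bound in Theorem~\ref{thm-few}}\label{app-few}

Let $P$ and $\tilde P$ be the laws of $(N,L)$ under two members of $\mathcal P_\mu$. Let $d_H$ be the Euclidean distance between the square roots of their probability mass functions. We show that for every integer $J\ge1$,
\begin{equation}\label{eq-mod}
\|\Theta-\tilde\Theta\|\le C^J\Bigl(\frac1{J!}+\sqrt{J!}\;d_H\Bigr).
\end{equation}

\paragraph{Step 1: Unbiased statistics.}
For a Poisson variable $X$ with mean $t$, the falling factorial $(X)_j$ has mean $t^j$ and second moment
\[
\sum_{i=0}^j\binom ji^2i!\,t^{2j-i}\le4^j\max(1,t)^{2j}j!.
\]
For a power series $U(v)=\sum_\alpha U_\alpha v^\alpha$, define $\hat U(N)=\sum_\alpha U_\alpha\lambda^{-|\alpha|}\prod_g(N_g)_{\alpha_g}$. By Minkowski's inequality, under either law,
\begin{equation}\label{eq-unb}
\|\hat U\|_{L^2}\le\sum_\alpha|U_\alpha|\,C^{|\alpha|}\sqrt{|\alpha|!}\,.
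\end{equation}
When this bound is finite, $\E[\hat U\mid\phi,L]=U(v)$. For any statistic $X$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-hel}
|\E_PX-\E_{\tilde P}X|\le d_H\bigl(\|X\|_{L^2(P)}+\|X\|_{L^2(\tilde P)}\bigr).
\end{equation}
In particular, the first and second moments of $v$ in the two structures differ by $O(d_H)$.

\paragraph{Step 2: Comparing the listing rules.}
Fix $r$ and let $\tilde a_r^\top$ be row $r$ of $\tilde Q^\dagger$, so that $\|\tilde a_r\|\le1/\kappa$. By \eqref{eq-source}, $F_r$ and $\tilde F_r$ extend to entire functions whose $i$th Taylor coefficients at zero are at most $(2\mu)^i/i!$ in absolute value. Using these extensions, put
\[
\Delta(\phi)=F_r(\phi_r)-\tilde F_r(\tilde a_r^\top Q\phi).
\]
Let $p$ be the Taylor polynomial of $\Delta$ of degree $J$. Then $|\Delta-p|\le C^J/J!$ on the support of $\nu$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. If $p=0$, inequality \eqref{eq-delta} below is immediate. Otherwise, set
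\[
U(v)=p(Q^\dagger v)/\|p\|_\nu .
\]

The absolute values of the coefficients of $U$ sum to at most $C^J$. To see this, expand $p$ in orthonormal product Legendre polynomials on a cube inscribed in the ball of condition (iii). There are at most $(J+1)^k$ terms, and each has a coefficient of size at most $C\|p\|_\nu$. Each basis polynomial has absolute coefficient sum at most $C^J$. Substituting $Q^\dagger v$ costs another factor $C^J$.

Let $U_1(v)=\tilde F_r(\tilde a_r^\top v)U(v)$. The coefficients of total degree $i$ in the first factor have absolute sum at most $C^i/i!$. From \eqref{eq-unb} and $(i+j)!\le2^{i+j}i!\,j!$, both $\hat U$ and $\hat U_1$ have $L^2$ norm at most $C^J\sqrt{J!}$ under either law.

The statistic $X=L_r\hat U-\hat U_1$ has mean zero under $\tilde P$. Under $P$, its mean is
\[
\E[\Delta(\phi)p(\phi)]/\|p\|_\nu\ge\|\Delta\|_\nu-2C^J/J!.
\]
By \eqref{eq-hel},
\begin{equation}\label{eq-delta}
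\|\Delta\|_\nu\le C^J\bigl(1/J!+\sqrt{J!}\,d_H\bigr)=:\delta .
\end{equation}

\paragraph{Step 3: Comparing the targets.}
We may assume that $d_H\le\delta$ and that $\delta$ is small, since otherwise \eqref{eq-mod} is trivial. Then
\[
\|Q^\top\tilde a_r\|^2\ge\tilde a_r^\top\Sigma\tilde a_r\ge\tilde a_r^\top\tilde\Sigma\tilde a_r-Cd_H=\tilde\Omega_{rr}-Cd_H\ge c.
\]
Apply Lemma~\ref{lem-angle} with $b$ proportional to $Q^\top\tilde a_r$. Together with \eqref{eq-delta}, it gives $\operatorname{dist}(Q^\top\tilde a_r,\RR e_r)\le C\delta$. Step~5 of Algorithm~\ref{alg}, applied to the vectors $\tilde a_r$ and the moments of the second structure, returns exactly $\tilde\Theta$. Lemma~\ref{lem-rec} therefore proves \eqref{eq-mod}.

\paragraph{Step 4: The estimator.}
Let $\hat P$ be the empirical law of $(N_s,L_s)$. For every point $x$,
\[
\E\bigl(\hat P(x)^{1/2}-P(x)^{1/2}\bigr)^2\le\min\{1/D,\,2P(x)\}.
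\]
At most $C(\log D)^m$ points have $N_+\le\log D$. Also, $\Pr(N_+>\log D)\le\E e^{N_+}/D\le C/D$. Hence $\E\,d_H(\hat P,P)^2\le C(\log D)^m/D$.

Choose a member of $\mathcal P_\mu$ whose law $\tilde P$ minimizes $d_H(\hat P,\cdot)$ to within $1/D$, and report its $\tilde\Theta$. The choice can be made measurably from a countable dense subfamily. Then $d_H(P,\tilde P)\le2d_H(\hat P,P)+1/D$.

Take expectations in \eqref{eq-mod}, with $J$ the least integer such that $J!\ge D^{1/3}$. We have $J=O(\log D/\log\log D)$ and $J!\le JD^{1/3}$. The risk is therefore at most $D^{-1/3}\exp(C\log D/\log\log D)$. \qed

\section{Proofs of the lower bounds}\label{app-lower}

We use Le Cam's two-point bound. If the laws of the full sample under two structures have total variation distance at most $2/3$, then the minimax risk is at least $c\|\Theta-\tilde\Theta\|$. All the lower bounds come from one construction.

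\subsection{Two nearly indistinguishable populations}

Let $Q_r=\frac12e_r+\frac1{2m}\one\in\RR^m$. Put $w=1/(4k)$ and let $\phi$ be supported on $[w,3w]^k$. For small $\eps>0$, the second structure reassigns part of group 2 to group 1:
\[
\tilde\phi_1=\phi_1+\eps\phi_2,\qquad\tilde\phi_2=(1-\eps)\phi_2,\qquad\tilde Q_2=\frac{Q_2-\eps Q_1}{1-\eps}.
\]
All other coordinates and columns are unchanged. Then $\tilde Q\tilde\phi=Q\phi$. The share of group 2 is multiplied by $1-\eps$, so $\|\Theta-\tilde\Theta\|\ge c\eps$.

Fix $\tau>0$, and let $F_0(t)=\frac34-\frac12e^{-\tau t}$ and $K=2\tau e^\tau$. In both structures, the list indicators are independent given $\phi$, and list $r\ge2$ has probability $F_0(\phi_r)$. This is a nondecreasing function of $\tilde\phi_r$ as well. List 1 has probability
\[
F_1(\phi_1)=F_0(\phi_1)+\eps Ke^{-2\tau\phi_1}W(\phi_1)
\]
in the first structure and $F_0(\tilde\phi_1)$ in the second. The function $W$, chosen below, satisfies $|W|\le1$ on $[w,3w]$. The two probabilities differ by $\eps Ke^{-2\tau\phi_1}(W-\zeta)$, where
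\[
\zeta(\phi)=e^{\tau\phi_1}\,\frac{1-e^{-\tau\eps\phi_2}}{2K\eps}\in[0,1/4].
\]
Give $\phi$ the density
\[
\nu(\phi)=\gamma\,\chi(\phi_1)\,(1+2\zeta W)\quad\text{on }[w,3w]^k,
\]
where $0\le\chi\le1$ and $\chi\ge1/2$ on $[3w/2,5w/2]$. The normalizing constant $\gamma$ lies in $[c,C]$.

In each case below, $F_1$ takes values in $[1/8,7/8]$ and satisfies $F_1'\ge F_0'/2$ on $[0,1]$. Both structures then belong to $\mathcal P$ when $\kappa$ and $\eps$ are sufficiently small.

The density is chosen for the sake of the identity
\[
(W-\zeta)(1+2\zeta W)=(1-2\zeta^2)W+\zeta\,(2W^2-1).
\]
Write $\Poi(j;\lambda Q\phi)$ for the conditional probability of $N=j$. Write $q_l$ for the conditional probability of $(l_2,\dots,l_k)$, which does not depend on $\phi_1$. Then
\begin{equation}\label{eq-diff}
P(j,l)-\tilde P(j,l)=\pm\eps K\gamma\int q_l\,\chi(\phi_1)\bigl[A_{1j}\,W+A_{2j}\,(2W^2-1)\bigr]d\phi,
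\end{equation}
where
\[
A_{1j}=e^{-2\tau\phi_1}(1-2\zeta^2)\Poi(j;\lambda Q\phi),\qquad A_{2j}=e^{-2\tau\phi_1}\zeta\Poi(j;\lambda Q\phi).
\]
Both are entire functions of $\phi_1$. The integral is small when $W$ and $2W^2-1$ both oscillate rapidly.

\subsection{Proof of Theorem~\ref{thm-many}(b)}

Take $\tau=1$. First let $W=0$ and $\chi=1$. Given $\phi$, the two probabilities for list 1 differ by $O(\eps)$ and are bounded away from $0$ and $1$. The chi-square divergence for one name is thus $O(\eps^2)$. Taking $\eps=cD^{-1/2}$ gives $\mathcal R(\mathcal P)\ge cD^{-1/2}$.

Next let $W(t)=\cos\omega t$ with $\omega\ge1$, so that $2W^2-1=\cos2\omega t$. The choice $\eps=c/\omega$ gives the required bounds on $F_1$.

Let $n=\lceil\log D\rceil$. Obtain $\chi$ by convolving the indicator of $[5w/4,11w/4]$ with $n+1$ centered uniform densities of half-width $w/(4n+4)$. Then $\chi$ is $n$ times continuously differentiable, vanishes outside $[w,3w]$, and equals one on $[3w/2,5w/2]$. It satisfies $|\chi^{(i)}|\le(Cn)^i$ for $i\le n$.

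For complex $z$, direct summation gives
\[
\sum_j\frac{|\Poi(j;\lambda Q(\phi+ze_1))|^2}{\Poi(j;\lambda Q\phi)}
=\exp\Bigl(\lambda|z|^2\sum_g\frac{Q_{g1}^2}{v_g}\Bigr)\le e^{C\lambda|z|^2}.
\]
Let $\varrho=\min(1,\sqrt{n/\lambda})$. By the Cauchy--Schwarz inequality, $\sum_j|A_{1j}(\phi+ze_1)|\le C^n$ for $|z|\le\varrho$. Cauchy's integral formula then gives
\[
\sum_j|\partial_1^iA_{1j}|\le C^n(n/\varrho)^i\qquad(i\le n).
\]
Since $n/\varrho\le n+\sqrt{\lambda n}$, the Leibniz rule yields
\[
\sum_j|\partial_1^n(\chi A_{1j})|\le\bigl\{C(n+\sqrt{\lambda n})\bigr\}^n.
\]
The same bounds hold for $A_{2j}$. Integrating \eqref{eq-diff} by parts $n$ times in $\phi_1$, we obtain
\[
\sum_{j,l}|P(j,l)-\tilde P(j,l)|\le\bigl\{C(n+\sqrt{\lambda n})/\omega\bigr\}^n .
\]
Choose $\omega$ as a large constant multiple of $n+\sqrt{\lambda n}$. The right side is then at most $D^{-2}$, so the laws of the full sample are within $1/D$ in total variation. This gives $\mathcal R(\mathcal P)\ge c/(\log D+\sqrt{\lambda\log D})$. Averaging the two lower bounds completes the proof. \qed

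\subsection{Proof of the lower bound in Theorem~\ref{thm-few}}

Take $\tau=\mu/2$ and $x=(\phi_1-2w)/w\in[-1,1]$. Let $\chi=\sqrt{1-x^2}$ and $W=\mathsf T_J(x)$, where $\mathsf T_J$ is the Chebyshev polynomial of degree $J\ge4$. Then $2W^2-1=\mathsf T_{2J}(x)$. Set $\eps=C_1^{-J}/J!$ for a large constant $C_1$.

We first check that both structures belong to $\mathcal P_\mu$. For $0<\sigma\le\mu$, the function $\frac34-\frac12e^{-\sigma t}$ has the form \eqref{eq-source} with $\rho(i)=\frac34-\frac12(1-\sigma/\mu)^i$. This covers every listing rule except $F_1$. Write $W(t)=\sum_iW_it^i$, where $|W_i|\le C^J$ and $W_i=0$ for $i>J$. Then $F_1$ has the form \eqref{eq-source} with
\[
\rho_1(i)=\tfrac34-2^{-i-1}+\eps K\,W_i\,i!\,\mu^{-i}.
\]
For large $C_1$, the last term is at most $2^{-J-4}$ in absolute value. So $\rho_1$ takes values in $[1/8,7/8]$, and each of its increments is at least half the corresponding increment of $\frac34-2^{-i-1}$. The derivative of \eqref{eq-source} is $\mu$ times the Poisson average of the increments. Hence $F_1'\ge F_0'/2$, as required.

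We now bound \eqref{eq-diff}. For an entire function $U$ and $\varrho>1$, the standard bound on Chebyshev coefficients \citep[Theorem~8.1]{trefethen2013} implies
\[
\Bigl|\int_{-1}^1\frac{U(x)\mathsf T_i(x)}{\sqrt{1-x^2}}\,dx\Bigr|\le\pi\varrho^{-i}\max_{x\in\mathbb C,\,|x|\le\varrho}|U(x)|.
\]
Write $j!=\prod_gj_g!$. For $\varrho\ge2$ and $|x|\le\varrho$, the functions $(1-x^2)A_{1j}$ and $(1-x^2)A_{2j}$ are at most $e^{C\varrho}(C\varrho)^{j_+}/j!$ in modulus. Therefore
\[
|P(j,l)-\tilde P(j,l)|\le\eps\,\varrho^{-J}e^{C\varrho}\,\frac{(C\varrho)^{j_+}}{j!}.
\]
All Poisson means lie in $[c,C]$, and all list probabilities lie in $[1/8,7/8]$. Thus $\tilde P(j,l)\ge c^{1+j_+}/j!$. Taking $\varrho=\sqrt J$ gives
\[
\sum_{j,l}\frac{\{P(j,l)-\tilde P(j,l)\}^2}{\tilde P(j,l)}
\le\eps^2\varrho^{-2J}e^{C\varrho^2}\le\frac{\eps^2C^J}{J!}\le\frac1{(J!)^3},
\]
where the last step holds for large $C_1$.

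Let $J$ be the least integer with $J!\ge D^{1/3}$. The chi-square divergence between the laws of the full sample is at most $(1+1/D)^D-1\le e-1$. Their total variation distance is therefore at most $\frac12\sqrt{e-1}<2/3$. We conclude that
\[
\mathcal R(\mathcal P_\mu)\ge c\eps\ge D^{-1/3}\exp(-C\log D/\log\log D).
\]
Together with Appendix~\ref{app-few}, this proves Theorem~\ref{thm-few}. \qed

\end{document}
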